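# Self-concordant functions with constant zero on complete manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract** In Euclidean space, the functions that are self-concordant with constant zero are the convex quadratics. This paper determines these functions, and the spaces that carry them, when self-concordance is required along the geodesics of a connected complete Riemannian manifold. If the Hessian is positive definite, then normal coordinates at the minimizer are global, and the metric in them is exactly $(I+\frac13R_x)^{-1}$. Here $R_x$ is the Jacobi operator of the curvature tensor $R$ at the minimizer. The tensors $R$ that occur are precisely those of nonnegative sectional curvature. Without any convexity assumption, a similar normal form holds on a vector bundle. The convex functions with constant zero form a symmetric cone modulo affine functions, and the cones that occur are precisely those without an exceptional factor. For complete, geodesically connected, symmetric affine connections the answer is less rigid: the positive definite Hessians that occur are precisely the complete metrics with a pole.

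**Keywords** Self-concordant functions · Geodesics · Curvature tensors · Killing tensors · Jordan algebras · Logarithmic barriers

## 1 Introduction

The theory of Nesterov and Nemirovskii [1] measures how far a convex function is from a quadratic one. Jiang, Moore and Ji [2] carried this measure to a manifold with a symmetric connection. They call $f$ self-concordant with constant $M_f$ if

$$|\nabla_X^3f(p)|\le M_f\,[\nabla_X^2f(p)]^{3/2}\qquad\text{for all } p \text{ and all } X\in T_pM. \tag{1}$$

They take $M_f$ to be positive and scale it to 2. We ask about the one case that scaling cannot reach: which manifolds carry a function with $M_f=0$, and what are these functions? They are the functions for which the Newton model of [2] is exact. They are also the only convex functions $f$ for which the barriers $-\ln(c-f)$ satisfy (1) with a constant independent of $c$ (Theorem 5).

One might expect a strictly convex example to exist only in Euclidean space. A complete manifold with a function whose Hessian equals the metric is Euclidean [5], and it is quasi-isometric to Euclidean space if the Hessian is close enough to the metric [6]. A nonconstant affine function splits off a line [7]. Hirai, Nieuwboer and Walter [3] pointed out that $\nabla^3f$ is not symmetric on a curved space, and they replaced (1) by a bound on the whole tensor. With their definition, constant zero means that the Hessian is parallel, and the expectation is correct. The question is therefore particular to definition (1), which controls only the symmetric part of $\nabla^3 f$.

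For (1) the expectation is false, but the exceptions can be listed. On a complete Riemannian manifold, a function with $M_f=0$ and positive definite Hessian has a unique minimizer, and the curvature tensor at that one point determines the entire metric. Every tensor of nonnegative sectional curvature occurs, and no other does (Theorem 3). This belongs to a classification of all functions that are quadratic along geodesics, convex or not (Theorem 2). These functions form a Jordan algebra, and we determine which algebras arise modulo affine functions (Theorem 4).

On each manifold of Theorem 3, all balls about the minimizer have a barrier with parameter 1 in the sense of (1). In the hyperbolic plane, by contrast, the parameter must grow with the radius [4]. The classification also widens the known gap between the two definitions of self-concordance. For the squared distance on hyperbolic space, the optimal constants differ by the factor $\sqrt{27/16}$ [3]. In Example 2, one constant is zero and the other is infinite.

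The condition $M_f=0$ says that the Hessian is a Killing tensor. Related equations arise in the study of time-dependent first integrals [8] and of Killing tensors on products [9], but we know of no earlier global classification. The simplest curved metrics in our list are deformations of Euclidean space in the sense of Cheeger [10]. Mendes and Radeschi [11] used the inner product of gradients as a Jordan product on the quadratic invariants of a foliation of Euclidean space. Our proofs also borrow two classical ideas: the passage between Jordan algebras and graded Lie algebras due to Tits, Kantor and Koecher (see [12]), and the duality between $\mathfrak{sl}_2$ and the orthogonal group (see [13]).

Sect. 2 fixes the notation. Sect. 3 develops the algebra of quadratic functions, and Sect. 4 proves the classification. Sect. 5 identifies the algebras and cones that occur. Sect. 6 treats the Newton decrement, logarithmic barriers and general connections. Two examples follow in Sect. 7.

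## 2 Assumptions and notations

| Symbol | Meaning |
|---|---|
| $g,\ d$ | The metric of $M$ and its distance function |
| $\nabla_X^kf(p)$ | The $k$th derivative of $t\mapsto f(\exp_ptX)$ at $t=0$ |
| $N_{f,p}(X)$ | The Newton model $f(p)+\nabla_Xf(p)+\frac12\nabla^2_Xf(p)$ |
| $\mathrm{Sym}(V)$ | The symmetric operators on a Euclidean space $V$, with product $\frac12(AB+BA)$ |
| $H$ | The geodesic Hamiltonian $\frac12 g^{ij}\zeta_i\zeta_j$ on $T^\star M$, in canonical coordinates $(z,\zeta)$ |
| $\{F,G\}$ | The Poisson bracket $\partial_\zeta F\cdot\partial_zG-\partial_zF\cdot\partial_\zeta G$ |
| $F'$ | The derivative $\{H,F\}$ along the geodesic flow |

**Assumption 1** $M$ is a connected smooth manifold of finite dimension. Except in Theorem 6, it carries a complete Riemannian metric $g$, and $\nabla$ is the Levi-Civita connection.

In particular, every $\exp_p$ is onto. Unlike [2], we do not assume that the geodesic between two points is unique. Corollary 1 shows what that assumption would force.

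Functions on $M$ are also regarded as functions on $T^\star M$. The values of $f',f'',f'''$ at the covector dual to $X$ are then $\nabla_Xf,\nabla_X^2f,\nabla_X^3f$. For functions $f,u$ on $M$,

$$\{f,u\}=0,\qquad \{f',u\}=g(\operatorname{grad}f,\operatorname{grad}u).$$

The Jacobi identity gives $\{F,G\}'=\{F',G\}+\{F,G'\}$.

## 3 Quadratic functions

**Definition 1** A smooth function $f$ on $M$ is *quadratic* if $f'''=0$, and *affine* if $f''=0$. These functions form vector spaces $\mathcal Q\supseteq\mathcal L$. For $o\in M$, let $\mathcal Q_o$ consist of those $f\in\mathcal Q$ with $f(o)=0$ and $df_o=0$.

The functions with $M_f=0$ are the convex members of $\mathcal Q$. In [2], a function may have a proper open domain if its graph is closed. This gives nothing more when $M_f=0$. Along a geodesic starting in the domain, $f$ is a polynomial. It would have a finite limit at a first exit point, which would then belong to the domain.

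**Property 1** *A smooth function $f$ is quadratic if and only if*

$$f(\exp_pX)=N_{f,p}(X)\qquad\text{for all }p\in M,\ X\in T_pM. \tag{2}$$

*Moreover, the following hold.*

1. *$\mathcal Q$ has finite dimension, and $\mathcal Q_o\cap\mathcal L=0$ for every $o$.*
2. *If $f\in\mathcal Q$ is bounded below, then it is convex and attains its minimum.*
3. *If $f\in\mathcal Q$ is Lipschitz, or its Hessian vanishes at one point, then it is affine.*

*Proof* Equation (2) is Taylor's formula along a geodesic. Since $\exp_p$ is onto, $f$ is determined by its 2-jet at any one point. This gives claim 1.

A polynomial of degree at most two that is bounded below is convex and attains its minimum. Applying this to $N_{f,p}$ gives claim 2.

If the Hessian vanishes at $p$, then (2) along minimizing geodesics gives $|f(q)-f(p)|\le|df_p|\,d(p,q)$. So under either hypothesis of claim 3, $f$ grows at most linearly along every geodesic. Hence $f''=0$. □

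Define a commutative product by

$$f\bullet u:=\tfrac12\,g(\operatorname{grad}f,\operatorname{grad}u)=\tfrac12\{f',u\}.$$

**Property 2** *With this product, $\mathcal Q$ is a Jordan algebra and $\mathcal L$ is an ideal.*

*Proof* Let $f,u\in\mathcal Q$. Differentiating $\{f,u\}=0$ two, three and four times gives

$$\{f'',u\}+2\{f',u'\}+\{f,u''\}=0, \tag{3}$$

$$\{f'',u'\}+\{f',u''\}=0,\qquad \{f'',u''\}=0. \tag{4}$$

By (4),

$$\{f',u\}''=2\{f'',u'\}+\{f',u''\}=-\{f',u''\},\qquad \{f',u\}'''=0 .$$

Thus $f\bullet u$ is quadratic, and it is affine if $u$ is affine.

Now put $w=\{f',f\}=2f\bullet f$. Then $w'=\{f'',f\}$ and $w''=\{f'',f'\}$. The Jacobi identity for $f'',f',f$ reads

$$\{f'',w\}-\{f',w'\}+\{f,w''\}=0 .$$

Subtracting this from (3) with $u=w$ gives $\{f',w'\}=0$. So the operators $\{f',\cdot\}$ and $\{w',\cdot\}$ commute. This is the Jordan identity $f\bullet((f\bullet f)\bullet u)=(f\bullet f)\bullet(f\bullet u)$. □

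**Property 3** *For every $o$, the space $\mathcal Q_o$ is a subalgebra. Taking the Hessian at $o$ is an injective homomorphism $\mathcal Q_o\to\mathrm{Sym}(T_oM)$.*

*Proof* Injectivity follows from (2). In normal coordinates at $o$, two members of $\mathcal Q_o$ have the form $\frac12\langle Ax,x\rangle$ and $\frac12\langle Bx,x\rangle$. Their product is $\frac12\langle Ax,Bx\rangle+O(|x|^4)$. □

The next theorem says that one can complete the square in all quadratic functions at a common point.

**Theorem 1** *There are a point $o\in M$ and a function $e\in\mathcal Q_o$ such that*

$$\mathcal Q=\mathcal L\oplus\mathcal Q_o,\qquad e\bullet f=f\quad\text{for all }f\in\mathcal Q_o .$$

*Proof* If $\mathcal Q=\mathcal L$, take $e=0$. Assume that $\mathcal Q\ne\mathcal L$.

Suppose that $f_i\in\mathcal Q$ and that $\sum_if_i\bullet f_i$ is affine. This sum is nonnegative, so it is constant. Each $f_i$ is then Lipschitz, hence affine. Thus $\mathcal Q/\mathcal L$ is formally real: a sum of squares vanishes only if each element being squared vanishes. A nonzero formally real Jordan algebra of finite dimension has a unit [14].

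Let $u\in\mathcal Q$ represent the unit. By Property 1, the nonnegative function $u\bullet u$ attains its minimum at some point $o$. Then

$$e:=u\bullet u-(u\bullet u)(o)$$

lies in $\mathcal Q_o$ and also represents the unit. For $f\in\mathcal Q_o$ we get $e\bullet f-f\in\mathcal Q_o\cap\mathcal L=0$. In particular $e\bullet e=e$, so the Hessian $P$ of $e$ at $o$ satisfies $P^2=P$.

For any $f\in\mathcal Q$, the function $e\bullet f$ vanishes at $o$ and has gradient $\frac12P\operatorname{grad}f(o)$ there. Therefore

$$f_0:=2\,e\bullet(e\bullet f)-e\bullet f \tag{5}$$

belongs to $\mathcal Q_o$. Since $e$ represents the unit, $f-f_0\in\mathcal L$. □

## 4 The normal form

A *curvature tensor* on a Euclidean space $V$ is a 4-linear form $R$ with the algebraic symmetries of the Riemann tensor. Its Jacobi operators are defined by $\langle R_xy,z\rangle=R(y,x,x,z)$. The sign is such that $\langle R_xy,y\rangle$ is the sectional curvature when $x,y$ are orthonormal. Each $R_x$ is symmetric, and $R_xx=0$.

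We call $R$ *nonnegative* if all its sectional curvatures are nonnegative. Put

$$J(R):=\{A\in\mathrm{Sym}(V): R_xAx=0\ \text{ for all }x\in V\}.$$

This space contains $I$. For nonnegative $R$, the condition says that the plane spanned by $x$ and $Ax$ has curvature zero whenever these vectors are independent.

**Definition 2** Let $(S,g_S)$ be a connected complete Riemannian manifold, possibly a point. Let $E\to S$ be a Euclidean vector bundle with a metric connection $D$. Let $R$ be a smooth field of nonnegative curvature tensors on the fibers. The associated *model* is the total space $E$, with the metric in which a curve $x(t)\in E_{s(t)}$ has squared speed

$$g_S(\dot s,\dot s)+\Big\langle\big(I+\tfrac13R_x\big)^{-1}\frac{Dx}{dt},\frac{Dx}{dt}\Big\rangle. \tag{6}$$

For a smooth field $A$ of symmetric operators on the fibers, write $q_A(x)=\frac12\langle Ax,x\rangle$. Call $A$ *admissible* if $DA=0$ and $A\in J(R)$ at every point of $S$.

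**Theorem 2** *Every model is complete, and $q_A$ is quadratic on it if and only if $A$ is admissible. Conversely, every connected complete Riemannian manifold is isometric to a model in such a way that*

$$\mathcal Q=\mathcal L\oplus\{q_A: A\text{ admissible}\}.$$

*The bundle of this model has positive rank exactly when $\mathcal Q\ne\mathcal L$.*

The proof uses three lemmas. The first is standard linear algebra.

**Lemma 1** *Let $\kappa(x,y)$ be a polynomial on $V\times V$ that is homogeneous of degree two in each argument. Suppose that $\kappa(x,y+tx)=\kappa(x,y)$ identically. Then $\kappa(x,y)=\langle R_xy,y\rangle$ for a unique curvature tensor $R$.*

*Proof* Write $\kappa(x,y)=T(x,x,y,y)$, where $T$ is 4-linear and symmetric in its first two and in its last two arguments. The hypothesis gives $T(x,x,x,y)=0$. Differentiating in $x$ in the direction $y$ yields $\kappa(x,y)=-2T(x,y,x,y)$. So $\kappa$ is symmetric, and $T(a,b,c,d)=T(c,d,a,b)$. It follows that

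$$R(a,b,c,d):=\tfrac23\,[T(a,d,b,c)-T(a,c,b,d)]$$

is skew in each pair and satisfies the Bianchi identity. Also $R(y,x,x,y)=\frac23(\kappa+\frac12\kappa)=\kappa$. Uniqueness holds because sectional curvatures determine a curvature tensor. □

Choose local coordinates $s^i$ on $S$ and an orthonormal frame of $E$. This gives coordinates $(s,x)$ on $E$, with momenta $(\xi,\eta)$. Write $Dx=dx+\Theta_ix\,ds^i$, where each $\Theta_i(s)$ is skew, and put $\hat\xi_i=\xi_i-\langle\Theta_ix,\eta\rangle$. The Hamiltonian of (6) is

$$H=\tfrac12|\eta|^2+K,\qquad K=\tfrac12\,g_S^{ij}\hat\xi_i\hat\xi_j+\tfrac16\langle R_x\eta,\eta\rangle. \tag{7}$$

We use the operators

$$a=\{\tfrac12|\eta|^2,\cdot\}=\eta\cdot\partial_x,\qquad b=-\{\tfrac12|x|^2,\cdot\}=x\cdot\partial_\eta .$$

Their commutator is

$$[b,a]=x\cdot\partial_x-\eta\cdot\partial_\eta=\{\langle x,\eta\rangle,\cdot\}.$$

A function $F$ has *weight* $k$ if $[b,a]F=kF$. Weights add under the Poisson bracket.

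**Lemma 2** *For every model, the following hold.*

1. *The metric is complete. At a point $s$ of the zero section, $\exp_s$ is the identity on $E_s$, and the Riemann tensor restricts to $R$ on $E_s$.*
2. *The function $q_A$ is quadratic if and only if $A$ is admissible. In that case*

$$q_A'=\langle Ax,\eta\rangle,\qquad q_A''=\langle A\eta,\eta\rangle. \tag{8}$$

*Proof* By (7), the function $|x|$ has unit gradient off the zero section. The projection to $S$ is also 1-Lipschitz. Closed bounded sets are therefore compact, and the metric is complete.

The ray $t\mapsto tx$ has speed $|x|$, so it is a minimizing geodesic. Hence the fiber has zero second fundamental form at $s$, and $x$ is a normal coordinate on the fiber. The fiber metric is $I-\frac13R_x+O(|x|^4)$. The standard expansion of a metric in normal coordinates and the Gauss equation now give claim 1.

For claim 2, note that $aK=bK=0$. So $K$ has weight zero, and $\operatorname{ad}_K=\{K,\cdot\}$ commutes with $a$ and $b$. Thus

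$$q_A'''=\sum_{j=0}^3\binom3j\,a^{3-j}\operatorname{ad}_K^{\,j}q_A. \tag{9}$$

Put $w=\{K,q_A\}$. If $w=0$, then $q_A'''=a^3q_A=0$, and (8) holds.

Conversely, suppose that $q_A'''=0$. The terms of (9) have the distinct weights $2j-4$, so each of them vanishes. The term $j=1$ gives $a^2w=0$. Now $bw=0$, the function $w$ has weight 2, and $aw$ has weight 0. Consequently

$$baw=2w,\qquad ba^2w=2aw,\qquad b^2a^2w=4w .$$

Hence $w=0$. Finally, direct differentiation gives

$$w=\tfrac12\,g_S^{ij}\hat\xi_j\,\langle(D_iA)x,x\rangle+\tfrac13\langle R_xAx,\eta\rangle .$$

Since $\hat\xi$ and $\eta$ vary independently, $w=0$ exactly when $A$ is admissible. □

The next lemma is the main step.

**Lemma 3** *Let $e\in\mathcal Q$ satisfy $e\bullet e=e$. Then $S=e^{-1}(0)$ is a nonempty, connected, closed, totally geodesic submanifold. The normal exponential map of $S$ identifies $M$ isometrically with a model on the normal bundle, and $e=\frac12|x|^2$ in this model.*

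*Proof* **Step 1: the bundle.** The hypothesis says that $|\operatorname{grad}e|^2=2e$. So $e\ge0$, its minimum is attained by Property 1, and the minimum value is zero.

For $s\in S$ we have $e\in\mathcal Q_s$. By Property 3, the Hessian $P_s$ of $e$ at $s$ is an orthogonal projection. By (2),

$$e(\exp_sX)=\tfrac12|P_sX|^2 .$$

Thus $S=\exp_s(\ker P_s)$, and $S$ is a linear subspace in a normal chart at $s$. So $S$ has the stated properties, and its normal bundle $E$ has fibers $\operatorname{im}P_s$.

Let $\Phi:E\to M$ be the normal exponential map. It is onto because $S$ is closed and $M$ is complete. Along $\gamma(t)=\Phi(tx)$, for $t\ge0$, we have $e=\frac12t^2|x|^2$. Therefore

$$g(\operatorname{grad}e,\dot\gamma)=t|x|^2=|\operatorname{grad}e|\,|\dot\gamma| .$$

Equality in the Cauchy–Schwarz inequality gives $\operatorname{grad}e=t\dot\gamma$. Hence the flow $\phi_\tau$ of $\operatorname{grad}e$ is complete, and

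$$\phi_{\ln t}(\Phi(x))=\Phi(tx)\qquad(t>0). \tag{10}$$

The map $\Phi$ is a diffeomorphism on a neighborhood of the zero section. Any two vectors can be scaled into that neighborhood by a common factor. By (10), $\Phi$ is injective and is everywhere a local diffeomorphism. We identify $M$ with $E$. Then $e=\frac12|x|^2$ and $e'=\langle x,\eta\rangle$.

**Step 2: two weights.** Differentiate $\{e',e\}=2e$ twice and use $e'''=0$. This gives

$$\{e'',e\}=2e',\qquad\{e'',e'\}=2e''.$$

Put $K:=H-\frac12e''$. It follows that $\{K,e\}=\{K,e'\}=0$. So $e''$ has weight $-2$, the function $K$ has weight 0, and $bK=0$.

**Step 3: smoothness at the zero section.** Both $e''$ and $K$ are quadratic forms in $(\xi,\eta)$. In such a form of weight $k$, the coefficients of the $\xi\xi$, $\xi\eta$ and $\eta\eta$ terms are positively homogeneous in $x$ of degrees $k$, $k+1$ and $k+2$. They are smooth at $x=0$. Hence they are homogeneous polynomials of those degrees, and they vanish when the degree is negative.

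So $e''$ is a quadratic form in $\eta$ whose coefficients depend only on $s$. Evaluating at $x=0$ gives $e''=|\eta|^2$. In the same way, the $\xi\xi$ part of $K$ is $\frac12g_S^{ij}\xi_i\xi_j$. Completing the square gives

$$K=\tfrac12g_S^{ij}\hat\xi_i\hat\xi_j+\tfrac16\kappa_s(x,\eta),\qquad\hat\xi_i=\xi_i-\langle\Theta_i(s)x,\eta\rangle ,$$

for some matrices $\Theta_i(s)$ and some polynomial $\kappa_s$, homogeneous of degree two in each argument. The equation $bK=0$ becomes

$$-g_S^{ij}\hat\xi_j\langle\Theta_ix,x\rangle+\tfrac16\,x\cdot\partial_\eta\kappa_s=0 .$$

Thus each $\Theta_i$ is skew, and $\kappa_s$ satisfies the hypothesis of Lemma 1. We have obtained (7).

Positivity of $H$ at $\hat\xi=0$ gives $|\eta|^2+\frac13t^2\langle R_x\eta,\eta\rangle\ge0$ for every $t$. So $R$ is nonnegative.

It remains to see that the local data fit together. The kernel of $dx+\Theta_ix\,ds^i$ is the $g$-orthogonal complement of the fibers, and $(I+\frac13R_x)^{-1}$ is the metric induced on the fibers. Neither depends on the frame or the chart. Hence $D$ and $R$ are globally defined. □

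*Proof of Theorem 2* The first sentence is contained in Lemma 2. For the converse, apply Lemma 3 to the function $e$ of Theorem 1.

For $f\in\mathcal Q_o$, the equation $e\bullet f=f$ reads $x\cdot\partial_xf=2f$. By smoothness $f=q_A$ for some $A$, and $A$ is admissible by Lemma 2. Conversely, $q_A\in\mathcal Q_o$ for every admissible $A$, because $o\in S$. The last sentence of the theorem holds because $A=I$ is always admissible. □

We now specialize to positive definite Hessians, which are the subject of [2].

**Theorem 3** *Let $M$ be connected and complete, and let $f\in\mathcal Q$ have positive definite Hessian at some point. Then $f$ has a unique minimizer $o$, and $\exp_o$ is a diffeomorphism. In normal coordinates at $o$,*

$$g_x=\big(I+\tfrac13R_x\big)^{-1},\qquad f(x)=f(o)+\tfrac12\langle Ax,x\rangle. \tag{11}$$

*Here $R$ is the Riemann tensor at $o$, it is nonnegative, and $A\in J(R)$ is positive definite.*

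*Conversely, let $R$ be any nonnegative curvature tensor on $\mathbb R^n$, and let $A\in J(R)$ be positive definite. Then (11) defines a complete metric and a function with $M_f=0$ whose Hessian is positive definite everywhere. For this metric,*

$$\mathcal Q=\mathcal L\oplus\{q_B:B\in J(R)\}. \tag{12}$$

*Two pairs $(g,f-f(o))$ of the form (11) are isometric if and only if their data $(R,A)$ are orthogonally equivalent.*

*Proof* Suppose that the Hessian is positive definite at $p$. Then $N_{f,p}$ has exactly one minimizer. By (2), $f$ has exactly one minimizer $o$. Let $A\succeq0$ be the Hessian at $o$. Every point of $\exp_o(\ker A)$ is a minimizer, so $A$ is positive definite.

The identity is a polynomial in $A$ without constant term. By Property 3, it is the Hessian at $o$ of some $e\in\mathcal Q_o$ with $e\bullet e=e$. The zero set of $e$ is $\{o\}$. Lemmas 3 and 2 now give (11).

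The converse follows from Lemma 2 with $S$ a point, and (8) shows that the Hessian is positive definite.

To prove (12), take $e=\frac12|x|^2$. Multiplication by $e$ is the operator $\frac12x\cdot\partial_x$. So the map $u\mapsto u_0$ defined in (5) multiplies the Taylor term of degree $k$ by $k(k-1)/2$. For $u\in\mathcal Q$, it follows that $u_0\in\mathcal Q_o$ and that $u-u_0$ has zero Hessian at $o$. By Property 1, $u-u_0$ is affine. By (2) and Lemma 2, $\mathcal Q_o=\{q_B:B\in J(R)\}$.

Finally, an isometry between two pairs maps minimizer to minimizer. It is therefore linear and orthogonal in normal coordinates. □

**Corollary 1** *The manifold in Theorem 3 is Euclidean under any one of the following conditions:*

1. *The scalar curvature at the minimizer is nonpositive.*
2. *The whole tensor $\nabla^3f$ vanishes.*
3. *Any two points are joined by only one geodesic.*

*Proof* In each case we show that $R=0$. A nonnegative curvature tensor with nonpositive scalar curvature is zero, which settles the first case.

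In the second case, the Ricci identity shows that the Riemann tensor annihilates $\operatorname{grad}f$ everywhere. Differentiating at $o$ shows that $R$ annihilates the image of $A$, which is all of $T_oM$.

For the third case, suppose that $R\neq0$. Choose a plane of maximal sectional curvature $k>0$. For every orthonormal basis $u,v$ of this plane, maximality gives $R_uv=kv$. The half circle of radius $\rho$ in this plane therefore has length

$$\pi\rho\,(1+k\rho^2/3)^{-1/2}<\pi\sqrt{3/k}.$$

For large $\rho$, the geodesic of length $2\rho$ from $\rho u$ through $o$ to $-\rho u$ is not minimizing. A second geodesic joins its endpoints. □

**Corollary 2** *On a connected complete manifold of nonpositive sectional curvature, every quadratic function has parallel Hessian. On a Hadamard manifold without a Euclidean factor, every quadratic function is constant.*

*Proof* Use the model of Theorem 2. By Lemma 2, $R=0$. Parallel transport is then an isometry between fibers, so $E\to S$ is a Riemannian submersion with totally geodesic fibers.

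By O'Neill's formula [15], the curvature of a plane spanned by a horizontal and a vertical unit vector is the squared norm of the integrability tensor on that pair. That tensor must vanish, so $D$ is flat. Locally $M$ is a product of $S$ with a Euclidean space, and each admissible $A$ is constant. This proves the first claim.

If $M$ is simply connected, so is $S$, and the product is global. Without a Euclidean factor, the bundle has rank zero and there is no nonzero parallel gradient. So $\mathcal Q=\mathcal L=\mathbb R$. □

**Remark 1** Completeness is essential. On the cone $dr^2+r^2g_N$, $r>0$, over an arbitrary Riemannian manifold $N$, the Hessian of $r^2/2$ equals the metric.

## 5 The cone of convex quadratic functions

Every Euclidean Jordan algebra is a direct sum of simple ones [14]. It is isomorphic to an algebra of real symmetric matrices exactly when no summand is the exceptional algebra of Hermitian $3\times3$ octonion matrices [14, 16]. The symmetric cones are the cones of squares of Euclidean Jordan algebras [17].

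**Theorem 4** *For every connected complete Riemannian manifold, $\mathcal Q/\mathcal L$ is isomorphic to a Jordan algebra of real symmetric matrices. The convex quadratic functions correspond to its cone of squares. Conversely, every nonzero Jordan algebra of real symmetric matrices is isomorphic to $\mathcal Q/\mathcal L$ for a metric of the form (11).*

*Proof* The first claim follows from Theorem 1 and Property 3. A square is nonnegative, hence convex by Property 1. If $f\in\mathcal Q_o$ is convex, its Hessian $A$ at $o$ is positive semidefinite. Then $A^{1/2}$ is a polynomial in $A$ without constant term, so $f$ is a square.

For the converse, let $J\subseteq\mathrm{Sym}(W)$ be a nonzero subalgebra. After restricting to the range of its unit, we may assume that $I\in J$. Put $n=\dim W$ and $V=\mathrm{Hom}(\mathbb R^{n+1},W)$, with the Frobenius inner product. Left multiplication embeds $J$ in $\mathrm{Sym}(V)$. By (12), it suffices to construct a nonnegative curvature tensor $R$ on $V$ with $J(R)=J$.

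**Step 1: the tensor.** Let $\mathfrak s\subseteq\mathrm{End}(V)$ be the span of the products $BC$ with $B,C\in J$. It is closed under transposition, and its symmetric elements form $J$. Since $J$ is closed under the Jordan triple product $B_1B_2B_3+B_3B_2B_1$, we have

$$BT+T^\top B\in J\qquad(B\in J,\ T\in\mathfrak s). \tag{13}$$

Let $\Pi$ be the Frobenius-orthogonal projection of $\mathrm{End}(V)$ onto $\mathfrak s$. It commutes with transposition, and $\operatorname{tr}(UY)=\operatorname{tr}(U\,\Pi Y)$ for $U\in\mathfrak s$. For $x,y\in V$, let $x\otimes y$ be the operator $z\mapsto\langle y,z\rangle x$. Define

$$P_x=\Pi(x\otimes x)\in J,\qquad T=\Pi(x\otimes y),\qquad\kappa(x,y)=\langle P_xy,y\rangle-\operatorname{tr}(T^2).$$

For $B\in J$, the derivative of $\kappa$ with respect to $y$ in the direction $Bx$ is $2\langle P_xy,Bx\rangle-2\langle Tx,Bx\rangle$. We have

$$\langle P_xy,Bx\rangle=\operatorname{tr}\big(P_xB\,(x\otimes y)\big)=\operatorname{tr}(P_xBT).$$

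By (13), we also have

$$\langle Tx,Bx\rangle=\tfrac12\operatorname{tr}\big((BT+T^\top B)P_x\big)=\operatorname{tr}(P_xBT).$$

The derivative vanishes, so $\kappa(x,y+Bx)=\kappa(x,y)$. Taking $B=tI$, Lemma 1 provides a curvature tensor $R$. Taking general $B$ gives $R_xBx=0$. Thus $J\subseteq J(R)$.

**Step 2: nonnegativity.** Since $R_x$ vanishes on $Jx$, it suffices to consider $y\perp Jx$. Then $T$ is orthogonal to $J$, so it is skew. Hence $\kappa(x,y)\ge\langle P_xy,y\rangle$.

Let $C\in J$ be the spectral projection of $P_x$ for an eigenvalue $\mu$. Then

$$\mu\operatorname{tr}C=\operatorname{tr}(CP_x)=|Cx|^2\ge0 .$$

So $P_x\succeq0$, and $R$ is nonnegative. If $x:\mathbb R^{n+1}\to W$ is onto, then $Cx\ne0$. In that case $P_x$ is positive definite and $\ker R_x=Jx$.

**Step 3: the reverse inclusion.** Let $A\in J(R)$. For each surjective $x$, Step 2 gives $A(x)=B_xx$ with $B_x\in J$.

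Fix a nonzero $c\in\mathbb R^{n+1}$. The surjective maps are dense in the subspace $\{x:xc=0\}$. Therefore $xc=0$ implies $A(x)c=0$. It follows that $A(x)c=L_c(xc)$ for some $L_c\in\mathrm{End}(W)$.

If $c_1,c_2$ are independent, then $xc_1$ and $xc_2$ can be prescribed freely. Linearity in $c$ then gives $L_{c_1}=L_{c_1+c_2}=L_{c_2}$. So $A$ is left multiplication by a single operator. Evaluating at a surjective $x$ shows that this operator is $B_x\in J$. □

## 6 Newton decrement, barriers and general connections

In the normal form (11), equation (8) gives $\nabla^2f(X,Y)=\langle Ag_xX,g_xY\rangle$. Since $g_xx=x$ and $g_xAx=Ax$, we obtain $\nabla^2f(x,Y)=\langle Ax,Y\rangle=df(Y)$. The minimizer $X_N$ of the Newton model and its Hessian norm $\lambda_f$, in the notation of [2], are therefore

$$X_N=-x,\qquad\lambda_f(x)^2=2\,[f(x)-f(o)].$$

One full Newton step reaches the minimizer from every point.

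The following characterization rests on the classical computation for a quadratic constraint [1].

**Theorem 5** *Let $f$ be smooth and convex on $M$, and put $F_c=-\ln(c-f)$ on $\{f<c\}$. If $f$ is quadratic, then every $F_c$ satisfies (1) with constant 2, and $(\nabla_XF_c)^2\le\nabla_X^2F_c$. Conversely, if the functions $F_c$ satisfy (1) with one constant for all large $c$, then $f$ is quadratic.*

*In particular, suppose that $d(o,\cdot)^2$ is smooth and convex. Then the functions $-\ln(\rho^2-d(o,\cdot)^2)$ satisfy (1) with a constant independent of $\rho$ if and only if the metric has the form (11) about $o$.*

*Proof* Put $\alpha=f'/(c-f)$ and $\beta=f''/(c-f)\ge0$. Then

$$F_c'=\alpha,\qquad F_c''=\alpha^2+\beta,\qquad F_c'''=2\alpha^3+3\alpha\beta+\frac{f'''}{c-f}.$$

The first claim follows from $(2\alpha^3+3\alpha\beta)^2\le4(\alpha^2+\beta)^3$.

For the converse, fix a covector and let $c\to\infty$. Then $cF_c'''\to f'''$, while $c\,(F_c'')^{3/2}\to0$. So $f'''=0$. The last claim follows from Theorem 3 with $A=2I$. □

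The definition in [2] allows any symmetric connection. In that generality the answer is no longer described by finitely many parameters. Recall that a point $o$ is a *pole* of a Riemannian metric if the exponential map at $o$ is a diffeomorphism.

**Theorem 6** *Let $h$ be a Riemannian metric and $f$ a smooth function on a connected manifold $M$. The following are equivalent.*

1. *There is a geodesically complete symmetric connection $\nabla$, with any two points joined by a geodesic, for which $\nabla^2f=h$ and $M_f=0$.*
2. *The metric $h$ is complete and has a pole $o$, and $f=f(o)+\frac12d_h(o,\cdot)^2$.*

*Proof* All norms and gradients in this proof refer to $h$.

Assume condition 1. Identity (2) holds and each $\exp_p$ is onto. So $f$ attains its minimum, and the minimum value is $f(p)-\frac12|df_p|^2$ for every $p$. Normalize this value to zero, and let $o$ be a minimizer. Then

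$$|\operatorname{grad}f|^2=2f,\qquad f(\exp_oX)=\tfrac12|X|^2 .$$

The $\nabla$-geodesics have constant speed, because $h(\dot\gamma,\dot\gamma)=\frac{d^2}{dt^2}f(\gamma(t))$. As in Step 1 of Lemma 3, it follows that $\operatorname{grad}f=t\dot\gamma$ along $\gamma(t)=\exp_otX$, and that $\exp_o$ is a diffeomorphism.

The function $\sqrt{2f}$ is 1-Lipschitz and equals arc length along these rays. So the rays are minimizing $h$-geodesics, and $\exp_o$ is also the exponential map of $h$. Condition 2 follows, with completeness given by the Hopf–Rinow theorem.

Now assume condition 2. Use normal coordinates $x$ at $o$, and let $\nabla^h$ be the Levi-Civita connection of $h$. By the Gauss lemma, $\operatorname{grad}f=x$ and $\nabla^h_xx=x$. Hence the symmetric tensor $B=(\nabla^h)^2f-h$ satisfies $B_x(\cdot,x)=0$. Taking a coordinate derivative gives

$$(\partial_XB)_x(X,x)=-B_x(X,X). \tag{14}$$

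Define a smooth symmetric tensor $C$ of type $(1,2)$ by

$$h_x(C_x(X,X),Z)=\int_0^1t\,\big[(\partial_ZB)_{tx}(X,X)-(\partial_XB)_{tx}(X,Z)\big]\,dt .$$

For $Z=X$ the integrand vanishes. For $Z=x$, equation (14) shows that the integrand is $\frac{d}{dt}[tB_{tx}(X,X)]$. Thus

$$h(C(X,X),X)=0,\qquad df(C(X,X))=B(X,X).$$

Put $\nabla=\nabla^h+C$. The second identity gives $\nabla^2f=h$. The first shows that $\nabla$-geodesics have constant speed. So $f$ is quadratic along them, and they exist for all time because $h$ is complete.

Finally, (2) shows that $f(\exp_pX)\to\infty$ as $|X|\to\infty$, uniformly for $p$ in compact sets. Moving $p$ to $o$ along a segment therefore gives a proper homotopy from $\exp_p$ to $\exp_o$. Since $f(\exp_oX)=f(o)+\frac12|X|^2$, the $\nabla$-geodesics from $o$ are $h$-minimizing, so $\exp_o$ is the exponential map of $h$ and is a diffeomorphism. Thus $\exp_p$ has degree one and is onto. □

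For instance, the hyperbolic metric is the Hessian of a function with $M_f=0$ for a suitable connection. By Corollary 2, its own Levi-Civita connection has no nonconstant quadratic function.

## 7 Illustrative examples

**Example 1** Let $M$ be a complete surface with a quadratic function that is not affine. If the bundle in Theorem 2 has rank one, then $M$ is a flat plane, cylinder or Möbius band. If it has rank two, then

$$g=dr^2+\frac{r^2}{1+kr^2/3}\,d\theta^2,\qquad k\ge0 .$$

For $k>0$, the space $J(R)$ consists of the multiples of $I$.

One can check directly that $r^2$ is quadratic. The Hamiltonian is the Euclidean one plus $\frac k6\zeta_\theta^2$, where $\zeta_\theta$ is the angular momentum. The extra term rotates a trajectory without changing its radial motion.

This metric is a Cheeger deformation of the plane [10]. More generally, deforming $\mathbb R^n$ along a group of rotations gives (11) with $\langle R_xy,y\rangle$ equal to a sum of squares of skew bilinear forms. For $n\ge5$, there are nonnegative curvature tensors that have no such expression [18]. Theorem 3 applies to them as well.

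**Example 2** On $\mathbb R^3$, define $R$ by

$$\tfrac13\langle R_xy,y\rangle=|x|^2|y|^2-\langle x,y\rangle^2+(x_1y_2-x_2y_1)^2 .$$

In spherical coordinates, the metric (11) is

$$g=dr^2+\frac{r^2}{1+r^2}\,d\theta^2+\frac{r^2\sin^2\theta}{1+r^2+r^2\sin^2\theta}\,d\varphi^2 .$$

The function $f=r^2/2$ has $M_f=0$. The coordinate directions are eigenvectors of its Hessian, with eigenvalues

$$1,\qquad\frac1{1+r^2},\qquad\mu=\frac1{1+r^2+r^2\sin^2\theta}.$$

Let $X=\partial_\theta$, and let $Y$ be the unit vector field along $\partial_\varphi$. Since $\nabla_XY$ is orthogonal to $Y$, we have $(\nabla_X\nabla^2f)(Y,Y)=\partial_\theta\mu$. Hence

$$\frac{|(\nabla_X\nabla^2f)(Y,Y)|}{[\nabla^2_Xf]^{1/2}\;\nabla_Y^2f}=\frac{r(1+r^2)\,|\sin2\theta|}{1+r^2+r^2\sin^2\theta}.$$

At $\theta=\pi/4$, this is at least $2r/3$. So $f$ is not self-concordant in the sense of [3] with any constant.

In particular, the three-vector inequality in [2, Property 1] cannot be deduced from (1) on complete manifolds, however much the constant is enlarged. This example does not have the unique geodesics assumed in [2], but the argument given there for that property is local.

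## 8 Conclusions

On a connected complete Riemannian manifold, every function that is quadratic along geodesics is an affine function plus a parallel quadratic form on a vector bundle with the metric (6). If its Hessian is positive definite, the manifold is determined by one nonnegative curvature tensor, and every such tensor occurs. The convex functions with constant zero form a symmetric cone modulo affine functions, and only the exceptional factor is excluded.

These results concern $M_f=0$ exactly. We have not shown that a small constant $M_f$, with the Hessian normalized at the minimizer, forces the metric to be close to one of the form (11).
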